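# Wasserstein Robust Classification Error from Many Surrogates: Identifiability and Support Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A single surrogate loss can order classifiers incorrectly under Wasserstein distributionally robust optimization (WDRO). We ask whether a whole family of surrogates, evaluated at every radius and combined by any rule, can recover the robust classification error. For a finite Wasserstein exponent, we prove that this is possible if and only if the zero-one loss is a limit of rescaled *individual* members of the family. For margin losses at exponent \(\infty\), limits of *linear combinations* suffice. We determine the error that a family of margin losses can hide, within a factor of eight at finite exponents and exactly at \(\infty\). We also find a complete invariant for the risks of all convex losses, and two small ReLU networks that share these risks while their robust errors are one and nearly zero. Finally, a strictly weaker condition characterizes the families that make the support search of a Wasserstein distributional attack exact.

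## 1 Introduction

Robust classifiers are judged by their error under perturbation, but they are usually trained and attacked through surrogate losses. For a hypothesis \(\theta\) with scoring function \(f_\theta\), a loss \(\ell\), and an empirical law \(P_N\), the WDRO risk is
\[
\mathcal R_p(\theta;\varepsilon,\ell)=\sup_{Q:\,W_p(P_N,Q)\le\varepsilon}\mathbb E_Q[\ell(Y,f_\theta(X))].
\]
The zero-one loss \(\mathbf 1\) gives the Wasserstein robust classification error \(\mathcal R_p(\theta;\varepsilon,\mathbf 1)\).

Le et al. (2025) prove that only a rescaled zero-one loss, with label offsets, always orders hypotheses as this error does. An evaluator, however, need not rely on one number. It can compute the risks of many losses at many radii and combine them. Without perturbations this works: the expected hinge losses at all offsets determine the margin distribution, and hence the error. We ask which families of losses determine the *robust* error.

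**Wasserstein distributionally robust optimization.** Strong duality expresses a WDRO risk through penalized pointwise maximization (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023). At \(p=1\), the risk of a loss that is convex in the input can depend only on its empirical mean and Lipschitz constant (Mohajerin Esfahani and Kuhn, 2018). Chu (2026) develops concave certificates for more general losses. These works compute or bound the risk of a given loss. We study what such risks reveal about a different loss.

**Wasserstein robust classification error.** Ho-Nguyen and Wright (2023) reduce the robust error to a fractional knapsack problem over distances to misclassification. Yam and Lau (2026) extend this reduction to shifts that also reweight the data. They observe that first-order scores based on cross-entropy (CE) rank models poorly.

**Surrogate losses and classification error.** Adversarial consistency and excess risk bounds concern hypotheses that nearly minimize a surrogate risk (Frank and Niles-Weed, 2023; Frank, 2025). The closest work on comparing arbitrary hypotheses is Le et al. (2025). Their comparisons use one loss and one radius at a time, and their conclusions are the same for every \(p\). For ordinary expectations, the order generated by a family of losses is governed by its convex cone (Müller, 1997). We show that this principle fails for finite \(p\).

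**Adversarial attacks.** The Wasserstein distributional attack (WDA) of Le et al. (2025) first finds candidate support points and then optimizes their weights. Its authors suggest using surrogates to guide the first stage. Robey et al. (2024) show that maximizing CE can miss an available error point. Carlini and Wagner (2017) and Bai et al. (2023) use losses that stop increasing once an input is misclassified.

**Contributions.**

- Theorem 1 characterizes the families whose risks determine the robust error at finite \(p\). It applies equally to other target losses. Theorem 2 shows that inequivalent losses can rank hypotheses in arbitrarily prescribed orders.
- Theorem 3 measures the robust error that margin losses can hide. At finite \(p\), it is comparable to the distance from the zero-one loss to the best single member. At \(p=\infty\), it equals the distance to the linear span.
- Theorem 4 describes exactly what all convex losses together reveal, and gives the sharp interval of compatible robust errors.
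- Theorem 5 characterizes the families for which WDA is exact. For margin losses, the same condition decides whether infinitely many exponents in a bounded range determine the robust error.

The main construction gives two hypotheses whose risks agree for every loss outside a prescribed neighborhood of one ray of losses. It rests on the classical formula for the linear box spline (de Boor et al., 1993), and it compares even with odd subsets as in Naor and Shamir (1994). The proof of Theorem 4(i) uses the inversion argument behind the Williams–Daly–Zachary theorem (McFadden, 1981).

**Organization.** Section 2 fixes notation. Section 3 treats families of surrogate risks, and Section 4 treats support search. Section 5 concludes, and all proofs are in Appendix A.

## 2 Notation

We write \([m]=\{1,\dots,m\}\) and \(t_+=\max\{t,0\}\). The first coordinate of \(x\) is \(x^{(1)}\), and \(e_1\) is the first basis vector. For a function \(v\) on a finite set \(S\), let \(\operatorname{osc}_S v=\max_S v-\min_S v\).

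**Data and ground cost.** Fix \(n\ge1\), \(K\ge2\), and \(r\in[1,\infty]\). An empirical law is a probability measure \(P_N=\sum_{i=1}^N\mu_i\delta_{(x_i,y_i)}\) on \(\mathbb R^n\times[K]\), with \(\mu_i>0\). The distance \(W_p\) uses the cost \(\|x-x'\|_r\) between equal labels and \(+\infty\) between different labels. All radii are positive.

**Hypotheses and losses.** A hypothesis is a measurable map \(f_\theta:\mathbb R^n\to\mathbb R^K\). It is *simple* if its range is finite. It is *regular* if it is either simple or bounded and continuous.

A loss is a measurable map \(\ell:[K]\times\mathbb R^K\to\mathbb R\). It is *symmetric* if permuting labels and score coordinates together leaves it unchanged. It is *convex* if every \(\ell(y,\cdot)\) is convex. Put
\[
u(y,s)=\max_{k\ne y}s_k-s_y,\qquad H=1_{[0,\infty)},\qquad \mathbf 1(y,s)=H(u(y,s)).
\]
A score \(s\) is an *error score* for \(y\) if \(u(y,s)\ge0\), and a *correct score* otherwise. A *margin loss* has the form \(\phi(u(y,s))\) with \(\phi\) nondecreasing, and we identify it with \(\phi\). Margin losses, CE, and the difference of logits ratio (DLR) loss are symmetric.

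**Transport costs.** Let \(p<\infty\). For \(s\) in the range of \(f_\theta\), let
\[
c_i(s)=\inf\{\|x-x_i\|_r^p:f_\theta(x)=s\}.
\]
Let \(t_i\in[0,\infty]\) be the infimum of \(c_i\) over error scores for \(y_i\). In its dual form, the knapsack formula reads
\[
\mathcal R_p(\theta;\varepsilon,\mathbf 1)=\kappa_\varepsilon(t):=\inf_{\lambda>0}\Big\{\lambda\varepsilon^p+\sum_i\mu_i(1-\lambda t_i)_+\Big\}.\tag{1}
\]

**Families of losses.** Given \(P_N\) and a nonempty family \(\mathcal L\), write \(\theta\sim_{\mathcal L,p}\theta'\) if
\[
\mathcal R_p(\theta;\varepsilon,\ell)=\mathcal R_p(\theta';\varepsilon,\ell)\quad\text{for all }\ell\in\mathcal L\text{ and all }\varepsilon>0 .
\]
For symmetric losses and a finite set \(S\subset\mathbb R^K\), define
\[
\rho_S(\ell_0,\mathcal L)=\inf_{\ell\in\mathcal L,\ a>0}\operatorname{osc}_S\big(a\ell(1,\cdot)-\ell_0(1,\cdot)\big),\qquad
\rho(\ell_0,\mathcal L)=\sup_{S}\rho_S(\ell_0,\mathcal L).
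\]
Thus \(\rho(\ell_0,\mathcal L)=0\) means that \(\ell_0\) lies in the pointwise closure of \(\{a\ell+b:\ell\in\mathcal L,\ a>0,\ b\in\mathbb R\}\). We abbreviate \(\rho(\mathcal L)=\rho(\mathbf 1,\mathcal L)\), which lies in \([0,1]\).

## 3 Families of Surrogates and Robust Classification Error

### 3.1 Families that determine robust error

We consider two requirements. The weaker one asks that the target risk be some function of all the surrogate risks. The stronger one asks that a unanimous comparison at a single radius be correct. The case of main interest is \(\ell_0=\mathbf 1\).

**Theorem 1 (Identifiability at a finite exponent).** *Fix \(p\in[1,\infty)\). Let \(\ell_0\) and all members of \(\mathcal L\) be symmetric. The following statements are equivalent, where \(P_N\) ranges over empirical laws and \(\theta,\theta'\) over simple hypotheses.*

- \((A_=)\) *If \(\theta\sim_{\mathcal L,p}\theta'\), then \(\mathcal R_p(\theta;\varepsilon,\ell_0)=\mathcal R_p(\theta';\varepsilon,\ell_0)\) for every \(\varepsilon\).*
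- \((A_\le)\) *For every \(\varepsilon\), if \(\mathcal R_p(\theta;\varepsilon,\ell)\le\mathcal R_p(\theta';\varepsilon,\ell)\) for all \(\ell\in\mathcal L\), then \(\mathcal R_p(\theta;\varepsilon,\ell_0)\le\mathcal R_p(\theta';\varepsilon,\ell_0)\).*
- \((B)\) \(\rho(\ell_0,\mathcal L)=0\).

The proof is in Appendix A.2. If any rule recovers the robust error from the family, then a single member at the same radius already approximates it arbitrarily well. Condition \((B)\) remains necessary for every larger hypothesis class, including all measurable hypotheses.

For \(\mathcal L=\{\ell\}\) and \(\ell_0=\mathbf 1\), condition \((B)\) says that \(\ell=a\mathbf 1+b\) with \(a>0\). This is the symmetric case of the condition of Le et al. (2025).

The same construction gives an analogue of Saari's (1989) results on the freedom of election rankings.

**Theorem 2 (Arbitrary rankings).** *Fix \(p\in[1,\infty)\) and \(\varepsilon>0\). Suppose that \(\ell_1(1,\cdot),\dots,\ell_J(1,\cdot)\) are nonconstant and that no two are related by a positive affine map. Prescribe \(J\) rankings of \([M]\), with ties allowed. Then there are an empirical law and simple hypotheses \(\theta_1,\dots,\theta_M\) on which \(\mathcal R_p(\cdot\,;\varepsilon,\ell_j)\) induces the \(j\)th ranking, for every \(j\).*

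The proof is in Appendix A.3. For example, two margin losses can both prefer one hypothesis while their sum prefers the other. This cannot happen at \(p=\infty\), where the risk is additive over margin losses.

### 3.2 How much robust error margin losses can hide

Define
\[
G_p(\mathcal L)=\sup\big\{\mathcal R_p(\theta;\varepsilon,\mathbf 1)-\mathcal R_p(\theta';\varepsilon,\mathbf 1):\ \theta\sim_{\mathcal L,p}\theta'\big\},
\]
where the supremum runs over empirical laws, radii, and regular hypotheses. The best rule for estimating the robust error from the surrogate risks has worst-case error at least \(G_p(\mathcal L)/2\).

**Theorem 3 (Hidden robust error).** *Let \(\mathcal L\) be a family of margin losses. Then*
\[
\tfrac18\,\rho(\mathcal L)\le G_p(\mathcal L)\le\rho(\mathcal L)\quad(1\le p<\infty),
\qquad
G_\infty(\mathcal L)=\rho(\operatorname{span}\mathcal L).
\]
*The lower bound for finite \(p\) already holds for \(C^\infty\) hypotheses and eight equally weighted data points.*

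The proof is in Appendix A.4.

**Example (Common families).** The last column refers to condition \((C)\) of Section 4.

| Family | \(G_p\), \(p<\infty\) | \(G_\infty\) | \((C)\) |
|---|---|---|---|
| Hinge losses \((u-b)_+\), \(b\in\mathbb R\) | \(1\) | \(0\) | fails |
| Sigmoids \(1/(1+e^{b-u})\), \(b\in\mathbb R\) | \(\ge1/8\) | \(0\) | fails |
| The rectified margin \(\min\{u,0\}\) | \(\ge1/8\) | \(1\) | holds |
| Ramps \(\min\{1,(1+u/b)_+\}\), \(b>0\) | \(0\) | \(0\) | holds |

To check the entries, let \(\Delta_1,\Delta_2,\Delta_3\) be the successive increments of \(\phi\) on \(U=\{-1,-\tau,0,1\}\). Then
\[
\operatorname{osc}_U(a\phi-H)\ge\max\{|a|\Delta_1,\ |a|\Delta_3,\ 1-|a|\Delta_2\}.
\]
In the first three rows, \(\Delta_2\le O(\tau)\max\{\Delta_1,\Delta_3\}\) uniformly over the family, so \(\rho(\mathcal L)=1\). In the third row this argument also covers the span.

The first two families span all functions on any finite set, by triangularity for hinges and by the distinct poles in \(e^b\) for sigmoids. They violate \((C)\) because \(\Delta_2\le O(\tau)\Delta_3\). The ramps converge pointwise to \(H\). The value \(G_p=1\) for hinges follows from Theorem 4(iii).

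### 3.3 What all convex surrogates reveal

For a simple hypothesis with range \(S\), define the polyhedra
\[
C_i=\operatorname{conv}\{(s,t):s\in S,\ t\ge c_i(s)\}\subset\mathbb R^{K+1}.
\]
Let \(\underline t_i\) be the least \(t\) for which some \((s,t)\in C_i\) has \(s\) an error score for \(y_i\). Let \(\overline t_i\) be the corresponding minimum over the vertices of \(C_i\). Empty minima equal \(\infty\).

**Theorem 4 (Convex surrogates).** *In (i) and (ii), fix \(p\in[1,\infty)\) and let all hypotheses be simple.*

1. *(i) Two pairs \((P_N,\theta)\) and \((P'_{N'},\theta')\) have the same risks for all convex losses and all radii if and only if they have the same law \(\sum_i\mu_i\delta_{(y_i,C_i)}\).*
2. *(ii) The robust errors at radius \(\varepsilon\) of the pairs that share these risks form exactly the interval \([\kappa_\varepsilon(\overline t),\kappa_\varepsilon(\underline t)]\).*
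3. *(iii) Let \(\bar p<\infty\), \(\varepsilon_0>0\), and \(\zeta\in(0,1)\). There are a one-point law and bounded ReLU networks \(\theta_1,\theta_2\), each with at most three hidden units, whose risks agree for every convex loss, every radius, and every \(p\in[1,\bar p]\). For all these \(p\),*
\[
\mathcal R_p(\theta_1;\varepsilon_0,\mathbf 1)=1,\qquad \mathcal R_p(\theta_2;\varepsilon_0,\mathbf 1)\le\zeta .
\]

The proof is in Appendix A.5. It also shows that a change of one bias in \(\theta_2\) makes CE strictly prefer \(\theta_1\) at every radius and every \(p\le\bar p\).

The reversal in Theorem 2 of Le et al. (2025) uses a discontinuous hypothesis chosen for a given loss, radius, and exponent. Here one continuous pair serves all convex losses and radii. Their result, on the other hand, also covers DLR and \(p=\infty\), and its better hypothesis has error exactly zero.

## 4 Surrogate Losses in Wasserstein Distributional Attacks

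WDA uses the points found by a surrogate attack, which can carry more information than the optimal values. We model an ideal support search by allowing exact solutions of the penalized problems
\[
\max_s\ \{a\,\ell(y_i,s)-c_i(s)\},\qquad \ell\in\mathcal L,\ a>0,\tag{2}
\]
over the range of a simple hypothesis.

Let \(\widetilde t_i\) be the least \(t\) such that, for some problem (2), every maximizer is an error score of cost at most \(t\). Set \(\widetilde t_i=\infty\) if there is none. Weight generation then gives the WDA risk \(\kappa_\varepsilon(\widetilde t)\), understood as a limit when the costs are not attained.

**Theorem 5 (Exact support search).** *Fix \(p\in[1,\infty)\) and a family \(\mathcal L\) of symmetric losses. The following statements are equivalent.*

- \((W)\) *For every empirical law, simple hypothesis, and radius, \(\kappa_\varepsilon(\widetilde t)=\mathcal R_p(\theta;\varepsilon,\mathbf 1)\).*
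- \((C)\) *For every finite \(S\subset\mathbb R^K\), every error score \(s^*\in S\) for label \(1\), and every \(\eta>0\), there are \(\ell\in\mathcal L\), \(a>0\), and \(b\in\mathbb R\) with*
\[
a\ell(1,s^*)+b=1,\qquad a\ell(1,\cdot)+b\le\mathbf 1(1,\cdot)+\eta\quad\text{on }S .
\]

*If \(\mathcal L\) consists of margin losses and \(I\subset[1,\infty)\) is bounded and infinite, they are also equivalent to the following statement.*

- \((E)\) *Let \(\theta,\theta'\) be simple hypotheses whose ranges each contain an error score for every label. For any empirical law, if \(\theta\sim_{\mathcal L,p'}\theta'\) for all \(p'\in I\), then their robust errors agree at every radius and every finite exponent.*

The proof is in Appendix A.6.

A single loss satisfies \((C)\) exactly when it is constant on error scores and strictly smaller on correct scores. Indeed, for a correct score \(s_0\) and an error score \(s\), condition \((C)\) gives
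\[
a\big(\ell(1,s^*)-\ell(1,s_0)\big)\ge1-\eta,\qquad a\big(\ell(1,s)-\ell(1,s^*)\big)\le\eta .
\]
Dividing and letting \(\eta\downarrow0\) proves necessity, and taking \(a\) large proves sufficiency.

Sufficiency for one such loss is the exact penalty idea of Carlini and Wagner (2017). The rectified margin loss and the rectified DLR loss of Bai et al. (2023) satisfy \((C)\) but violate \((B)\). At a fixed finite exponent, their maximizers determine the robust error although their risks do not.

For the family of all convex losses, \(\widetilde t_i=\overline t_i\). Each problem (2) has a vertex of \(C_i\) among its maximizers, and each vertex is the unique maximizer for some linear loss. The ideal convex support search therefore guarantees exactly the lower endpoint in Theorem 4(ii). Adding the bisection step of WDA does not repair this in general, as the remark in Appendix A.5 shows.

## 5 Conclusion

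At a fixed finite Wasserstein exponent, surrogate risks determine the robust error only when individual surrogates already approximate the zero-one loss. This separates finite exponents from \(p=\infty\), where linear combinations of margin losses suffice. Support search needs only a one-sided approximation, which gives a precise advantage to the two stages of WDA.

We do not claim that the constant \(1/8\) is optimal. We also leave open the characterization for a finite set of two or more exponents.

## Appendix A. Proofs of Main Results

### A.1 Three lemmas

Throughout this subsection, \(p<\infty\). Define
\[
D_\theta(\ell)=\sum_i\mu_i\sup_x\{\ell(y_i,f_\theta(x))-\|x-x_i\|_r^p\}.
\]
For a simple hypothesis, \(D_\theta(\ell)=\sum_i\mu_i\max_s\{\ell(y_i,s)-c_i(s)\}\). The first lemma is standard duality, which we prove for completeness.

**Lemma 6.** *If \(\ell(y,f_\theta(x))\) is bounded, then*
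\[
D_\theta(\ell)=\sup_{\varepsilon>0}\{\mathcal R_p(\theta;\varepsilon,\ell)-\varepsilon^p\},\qquad
\mathcal R_p(\theta;\varepsilon,\ell)=\inf_{\lambda>0}\{\lambda\varepsilon^p+\lambda D_\theta(\ell/\lambda)\}.
\]

*Proof.* A coupling of finite cost specifies a law \(Q_i\) for the destination of each \(x_i\). The supremum over \(\varepsilon\) thus equals the supremum of
\[
\sum_i\mu_i\int\big(\ell(y_i,f_\theta(x))-\|x-x_i\|_r^p\big)\,dQ_i(x)
\]
over these laws, which is \(D_\theta(\ell)\).

The function \(V(t)=\mathcal R_p(\theta;t^{1/p},\ell)\) is bounded and nondecreasing, and mixing couplings shows that it is concave. The first identity gives \(\lambda D_\theta(\ell/\lambda)=\sup_t\{V(t)-\lambda t\}\). Hence the infimum is at least \(V(\varepsilon^p)\). Equality follows by taking \(\lambda\) to be a supergradient of \(V\) at \(\varepsilon^p\), or by letting \(\lambda\downarrow0\) if that supergradient is zero. ∎

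Formula (1) is the case \(\ell=\mathbf 1\). The lemma also shows that
\[
\theta\sim_{\mathcal L,p}\theta'\iff D_\theta(a\ell)=D_{\theta'}(a\ell)\ \text{ for all }\ell\in\mathcal L,\ a>0,\tag{3}
\]
\[
\sup_\varepsilon\{\mathcal R_p(\theta;\varepsilon,\ell)-\mathcal R_p(\theta';\varepsilon,\ell)\}\ge D_\theta(\ell)-D_{\theta'}(\ell).\tag{4}
\]

**Lemma 7 (Prescribing costs).** *Let \(S\subset\mathbb R^K\) be finite, and let \(c_1,\dots,c_N:S\to[0,\infty)\) each have minimum zero. Take \(L>\max_{i,s}c_i(s)^{1/p}\) and \(x_i=3iLe_1\). Then some simple hypothesis with range \(S\) has exactly these transport costs.*

*Proof.* For each \(i\), choose pairwise disjoint sequences in \((0,L)\), one for each \(s\in S\), decreasing to \(c_i(s)^{1/p}\). Set \(f_\theta(x)=s\) when \(x^{(1)}-3iL\) belongs to the sequence for \(s\). On the rest of the slab \(|x^{(1)}-3iL|<L\), use a fixed score at which \(c_i\) vanishes. Outside the slabs, use any fixed score in \(S\). Points outside the \(i\)th slab are at distance at least \(L\) from \(x_i\), so the costs are as prescribed. ∎

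**Lemma 8 (Parity).** *Let \(m\ge2\), \(v\in\mathbb R^m\), and \(0<\eta\le\operatorname{osc}v\). For \(A\subseteq[m]\), put*
\[
c^A=v+\eta1_A-\min(v+\eta1_A).
\]
*Call \(A\) positive if \(m-|A|\) is odd, and negative otherwise. Then, for every \(w\in\mathbb R^m\),*
\[
\sum_{A\text{ positive}}\max_k(w_k-c^A_k)-\sum_{A\text{ negative}}\max_k(w_k-c^A_k)=\big(\eta-\operatorname{osc}(w-v)\big)_+ .\tag{5}
\]

*Proof.* For \(z\in\mathbb R^m\) and \(T\ge\max z\),
\[
\max_k\{z_k-\eta1_A(k)\}=T-\int_{-\infty}^T\prod_{k\in A}1[z_k-\eta\le t]\prod_{k\notin A}1[z_k\le t]\,dt .
\]
Multiply by \((-1)^{m-1-|A|}\) and sum over \(A\). The terms \(T\) cancel and the integrand factors, giving
\[
\int_{-\infty}^T\prod_{k=1}^m1[z_k-\eta\le t<z_k]\,dt=(\eta-\operatorname{osc}z)_+ .
\]
Now \(\max(w-c^A)=\max(w-v-\eta1_A)-\max(-v-\eta1_A)\). Apply the identity with \(z=w-v\) and with \(z=-v\). The second contribution vanishes because \(\eta\le\operatorname{osc}v\). ∎

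There are \(2^{m-1}\) sets of each sign. We call the corresponding collections of cost vectors the *positive block* and the *negative block* with center \(v\) and width \(\eta\).

### A.2 Proof of Theorem 1

**Part 1: \((B)\Rightarrow(A_\le)\).** Let \(S\) consist of all coordinate permutations of the scores taken by \(\theta\) or \(\theta'\), and fix \(\eta>0\). By \((B)\) and symmetry, there are \(\ell\in\mathcal L\), \(a>0\), and \(b\) with \(\ell_0\le a\ell+b\le\ell_0+\eta\) on \([K]\times S\). Under the premise of \((A_\le)\),
\[
\mathcal R_p(\theta;\varepsilon,\ell_0)\le a\mathcal R_p(\theta;\varepsilon,\ell)+b\le a\mathcal R_p(\theta';\varepsilon,\ell)+b\le\mathcal R_p(\theta';\varepsilon,\ell_0)+\eta .
\]
Let \(\eta\downarrow0\).

**Part 2: \((A_\le)\Rightarrow(A_=)\).** Apply \((A_\le)\) in both directions.

**Part 3: \((A_=)\Rightarrow(B)\).** Suppose that \(\eta:=\rho_S(\ell_0,\mathcal L)>0\) for a set \(S\) of size \(m\). Let \(v\) be the restriction of \(\ell_0(1,\cdot)\) to \(S\). Letting \(a\downarrow0\) in the definition of \(\rho_S\) shows that \(\eta\le\operatorname{osc}v\).

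Take \(2^{m-1}\) equally weighted points with label \(1\). By Lemma 7, with a common \(L\), there are simple hypotheses \(\theta^+\) and \(\theta^-\) whose costs form the positive and negative blocks with center \(v\) and width \(\eta\). For every loss \(\ell\), equation (5) gives
\[
D_{\theta^+}(\ell)-D_{\theta^-}(\ell)=2^{1-m}\big(\eta-\operatorname{osc}_S(\ell(1,\cdot)-v)\big)_+ .
\]
By the choice of \(\eta\), this vanishes at every positive multiple of a member of \(\mathcal L\). Hence \(\theta^+\sim_{\mathcal L,p}\theta^-\) by (3). At \(\ell_0\) it equals \(2^{1-m}\eta>0\), so (4) contradicts \((A_=)\). ∎

### A.3 Proof of Theorem 2

**Setup.** Rescaling the inputs, we may take \(\varepsilon=1\). All data points will have label \(1\).

Choose a finite \(S\) on which the restrictions \(v_j\) of \(\ell_j(1,\cdot)\) are nonconstant and pairwise inequivalent under positive affine maps. At most three scores are needed to witness each of these conditions. Normalize so that \(\min v_j=0\) and \(\max v_j=1\), which changes no ranking. Distinct rays in the finite-dimensional space of vectors modulo constants are closed, so there is \(\eta\in(0,1]\) with
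\[
\operatorname{osc}(av_{j'}-v_j)\ge\eta\qquad(j'\ne j,\ a>0).\tag{6}
\]
Choose a finite \(T\subset[1,4J]\) such that every point of \([1,4J]\) is at distance less than \(\eta\) from \(T\).

**Construction.** For each \(j\), include one anchor point of mass \(1/(2J)\), with cost vector \(4Jv_j\) under every hypothesis. For each \((j,t)\in[J]\times T\), include \(M\) groups of \(2^{|S|-1}\) points. All points in these groups share the remaining mass equally.

Encode the \(j\)th ranking by levels \(\nu_j(h)\in[M]\), \(h\in[M]\). Under \(\theta_h\), exactly \(\nu_j(h)\) of the groups for \((j,t)\) carry the positive block with center \(tv_j\) and width \(\eta\). The others carry the negative block. Lemma 7 realizes all these hypotheses on common inputs.

**Risks.** By Lemma 6, the risk of \(\theta_h\) for the \(j\)th loss is the infimum of
\[
\Phi_{j,h}(\lambda)=\lambda+\sum_i\mu_i\max_s\{v_j(s)-\lambda c_i(s)\}.
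\]
By (5), (6), and \(t\ge1\), the signs of blocks with index \(j'\ne j\) do not affect this function. Therefore
\[
\Phi_{j,h}(\lambda)=\Phi_j(\lambda)+\nu_j(h)\,\omega\lambda\sum_{t\in T}(\eta-|1/\lambda-t|)_+ ,
\]
where \(\Phi_j\) does not depend on \(h\) and \(\omega\) is the mass of a point in a group.

Each maximum in \(\Phi_{j,h}\) lies in \([0,1]\) and is nonincreasing in \(\lambda\). The \(j\)th anchor contributes \((1-4J\lambda)_+/(2J)\). Hence \(\Phi_{j,h}\) decreases from \(1\) on \((0,1/(4J)]\), while \(\Phi_{j,h}(\lambda)>1\) for \(\lambda>1\). Its minimum is therefore attained in \([1/(4J),1]\), where the coefficient of \(\nu_j(h)\) is positive. The risk is thus a strictly increasing function of \(\nu_j(h)\) alone. ∎

### A.4 Proof of Theorem 3

Every real number is a value of \(u(1,\cdot)\), so \(\rho\) can be computed on finite sets \(U\) of margins. For nondecreasing \(\phi\), the function \(a\phi-H\) is monotone on \((-\infty,0)\) and on \([0,\infty)\). Consequently, \(\rho(\mathcal L)\) is the supremum of \(\rho_U\) over the sets
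\[
U=\{u_1,u_2,u_3,u_4\}=\{-\Lambda,-\tau,0,\Lambda\},\qquad0<\tau<\Lambda .\tag{7}
\]

**Part 1: the upper bound for \(p<\infty\).** Let \(\theta\sim_{\mathcal L,p}\theta'\) be regular, with all margins in \([-\Lambda,\Lambda]\). Choose \(\widetilde\phi=a\phi+b\), with \(\phi\in\mathcal L\) and \(a>0\), such that \(0\le\widetilde\phi-H\le\rho(\mathcal L)+\tau\) on \(U\). By monotonicity,
\[
H(u)\le\widetilde\phi(u)\le H(u+\tau)+\rho(\mathcal L)+\tau\qquad(|u|\le\Lambda).
\]
The two hypotheses have equal risks for \(\widetilde\phi\), so
\[
\mathcal R_p(\theta;\varepsilon,\mathbf 1)\le\mathcal R_p\big(\theta';\varepsilon,H(\cdot+\tau)\big)+\rho(\mathcal L)+\tau .
\]
As \(\tau\downarrow0\), the distance from \(x_i\) to \(\{x:u(y_i,f_{\theta'}(x))\ge-\tau\}\) increases to its distance to the error set. This is immediate for a simple hypothesis. For a continuous one it follows from compactness of closed balls. Decreasing limits commute with the infimum in (1), so the risk on the right tends to \(\mathcal R_p(\theta';\varepsilon,\mathbf 1)\).

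**Part 2: the lower bound for \(p<\infty\).** Take \(U\) as in (7) with \(\rho_U>0\). Fix \(0<\delta<\rho_U/8\), and let \(c^A\) be the cost vectors of Lemma 8 with center \(v=(0,0,1,1)\) and width \(\eta=\rho_U-4\delta\). Put \(\bar c^A_k=\min_{j\ge k}c^A_j\). This sequence is nondecreasing and starts at zero.

Let \(\sigma\) be smooth and nondecreasing, equal to \(0\) on \((-\infty,0]\) and to \(1\) on \([1,\infty)\). Define
\[
g_A(t)=u_1+\sum_{k=2}^4(u_k-u_{k-1})\,\sigma\Big(\frac{t-\bar c_k^A}{\delta}-k+1\Big).
\]
The three rises occur in order, on the intervals \([\bar c_k^A+(k-1)\delta,\ \bar c_k^A+k\delta]\subset(0,3)\).

Take eight equally weighted points \(x_i=9ie_1\) with label \(1\). Enumerate the positive sets as \(A_1,\dots,A_8\). Define \(f_{\theta^+}=(-g,0,\dots,0)\), where \(g(x)=g_{A_i}(|x^{(1)}-9i|^p)\) if \(|x^{(1)}-9i|\le3\), and \(g(x)=\Lambda\) elsewhere. Define \(\theta^-\) in the same way from the negative sets. Both hypotheses are smooth, since \(g\) is constant near the center and the boundary of each slab.

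Let \(\phi\) be nondecreasing. The largest margin \(\Lambda\) is reached inside each slab, so the point indexed by \(A\) contributes \(\sup_{t\ge0}\{\phi(g_A(t))-t\}\) to \(8D(\phi)\). It suffices to consider \(t=0\) and the three rises. The contribution is therefore \(\max_k(w_k-\bar c_k^A)\), where \(w_1=\phi(u_1)\) and
\[
w_k=\sup_{0\le t\le1}\big\{\phi\big(u_{k-1}+(u_k-u_{k-1})\sigma(t)\big)-(k-1+t)\delta\big\}\qquad(k=2,3,4).
\]
The vector \(w\) does not depend on \(A\). With \(\bar w_j=\max_{k\le j}w_k\), we have
\[
\max_k(w_k-\bar c_k^A)=\max_{k\le j}(w_k-c_j^A)=\max_j(\bar w_j-c_j^A),
\qquad
\phi(u_j)-4\delta\le\bar w_j\le\phi(u_j).
\]
Lemma 8 now yields
\[
D_{\theta^+}(\phi)-D_{\theta^-}(\phi)=\tfrac18\big(\eta-\operatorname{osc}(\bar w-v)\big)_+ .
\]
For a positive multiple of a member of \(\mathcal L\), the oscillation is at least \(\rho_U-4\delta=\eta\). Thus \(\theta^+\sim_{\mathcal L,p}\theta^-\). For \(\phi=H\), the oscillation is at most \(4\delta\), so (4) gives \(G_p(\mathcal L)\ge(\rho_U-8\delta)/8\). Let \(\delta\downarrow0\) and take the supremum over \(U\).

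**Part 3: \(p=\infty\).** For a regular hypothesis, \(u(y_i,f_\theta(\cdot))\) attains a maximum \(\bar u_i\) on the closed \(\varepsilon\)-ball around \(x_i\). For every margin loss,
\[
\mathcal R_\infty(\theta;\varepsilon,\phi)=\sum_i\mu_i\phi(\bar u_i).
\]
If \(\theta\sim_{\mathcal L,\infty}\theta'\), these sums agree for every \(\phi\in\operatorname{span}\mathcal L\). Their difference for \(H\) is then at most \(\operatorname{osc}_U(\phi-H)\), where \(U\) collects the maxima for both hypotheses. This proves the upper bound.

Conversely, fix a finite \(U\). The linear functionals bounded by \(\operatorname{osc}_U\) are exactly the differences of two probability vectors. By the Hahn–Banach theorem, there are probability vectors \(\alpha,\alpha'\) on \(U\) such that \(\alpha-\alpha'\) annihilates \(\mathcal L\) and
\[
\langle\alpha-\alpha',H\rangle=\rho_U(\mathbf 1,\operatorname{span}\mathcal L).
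\]
Index points \(x_i=3ie_1\), all with label \(1\), by the pairs \((u,u')\) of positive mass \(\alpha_u\alpha'_{u'}\). On the slab \(|x^{(1)}-3i|<1\), give \(\theta\) margin \(u\) and \(\theta'\) margin \(u'\). Elsewhere give both margin \(\max U\).

For \(\varepsilon<1\), the risks are \(\langle\alpha,\phi\rangle\) and \(\langle\alpha',\phi\rangle\). For \(\varepsilon\ge1\), both equal \(\phi(\max U)\). Hence \(\theta\sim_{\mathcal L,\infty}\theta'\), and the lower bound follows. ∎

### A.5 Proof of Theorem 4

**Part 1: statement (i).** For a convex loss, the maximum of \(\ell(y_i,s)-t\) over \(C_i\) equals \(\max_{s\in S}\{\ell(y_i,s)-c_i(s)\}\). The law of \((y_i,C_i)\) therefore determines \(D_\theta\) on convex losses, and Lemma 6 gives their risks.

For the converse, put \(h_i(a)=\max_{s\in S}\{\langle a,s\rangle-c_i(s)\}\) for \(a\in\mathbb R^K\). The set \(C_i\) is the epigraph of the convex conjugate of \(h_i\), so \(h_i\) determines \(C_i\).

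Fix a label \(y\), vectors \(a_1,\dots,a_J\), and numbers \(b_1,\dots,b_J,\tau\). Consider the convex loss that vanishes for the other labels and satisfies
\[
\ell(y,s)=\big(\max_j\{\langle a_j,s\rangle-b_j\}-\tau\big)_+ .
\]
Since \(\min c_i=0\), interchanging maxima gives
\[
D_\theta(\ell)=\sum_{i:\,y_i=y}\mu_i\big(\max_j\{h_i(a_j)-b_j\}-\tau\big)_+ .
\]
By Lemma 6, the convex risks determine this expression. Its right derivative at \(\tau=0\) is minus the mass of the points with label \(y\) for which \(h_i(a_j)>b_j\) for some \(j\). Varying the \(b_j\) determines the joint law of \((y_i,h_i(a_1),\dots,h_i(a_J))\). Finally, choose the \(a_j\) to distinguish all the finitely many distinct functions \(h_i\) arising from the two pairs. The two laws of \((y_i,C_i)\) then coincide.

**Part 2: statement (ii).** Every point \((s,c_i(s))\) lies in \(C_i\), and every vertex has this form. Hence \(\underline t_i\le t_i\le\overline t_i\). By (1) and Part 1, all compatible errors lie in the stated interval. Correct scores form a convex set, so \(\underline t_i\) and \(\overline t_i\) are either both finite or both infinite.

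Fix \(\alpha\in[0,1]\) and let \(T=\max_{i,s}c_i(s)\). Whenever \(\underline t_i<\infty\), choose an error score \(s_i\) with \((s_i,\underline t_i)\in C_i\), and put \(t_i'=(1-\alpha)\underline t_i+\alpha\overline t_i\). Otherwise put \(t_i'=\infty\). Let \(S'\subset\operatorname{conv}S\) consist of \(S\) and these scores.

Define \(c_i'\) on \(S'\) as follows. Keep the costs of the vertices of \(C_i\), give \(s_i\) the cost \(t_i'\), and give every remaining score the cost \(T\). If \(s_i\) is the score of a vertex, then \(\underline t_i=\overline t_i=c_i(s_i)\), so the definition is consistent.

All points \((s,c_i'(s))\) lie in \(C_i\), and they include its vertices. Lemma 7 thus gives a pair with the same weights, labels, and polyhedra, and with robust error \(\kappa_\varepsilon(t')\). The infimum in (1) can be restricted to \(\lambda\le1\), so this error is continuous in \(\alpha\). It therefore takes every value in the interval.

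**Part 3: statement (iii).** We may assume \(\bar p\ge2\). Put
\[
R=2\varepsilon_0/\zeta,\qquad\psi(t)=(t_+/\varepsilon_0)^{\bar p},\qquad\Gamma=\psi(R),
\]
and let \(T_b\) be the tangent line to \(\psi\) at \(b\). Define
\[
g_1=\min\{\Gamma,\max\{0,T_{\varepsilon_0},T_R\}\},\qquad g_2=\min\{\Gamma,\max\{0,T_R\}\}.
\]
Take \(P_N=\delta_{(0,1)}\) and \(f_{\theta_j}(x)=(1-g_j(x^{(1)}),0,\dots,0)\). Each \(g_j\) is piecewise linear, vanishes on the negative axis, and has at most three breakpoints. Three ReLU units therefore suffice.

Tangents lie below \(\psi\). Hence, for \(p\le\bar p\),
\[
g_j(0)=0,\qquad g_j(R)=\Gamma,\qquad0\le g_j(x^{(1)})\le\Gamma\min\{1,(\|x\|_r/R)^p\}.\tag{8}
\]
For a convex loss, put \(\chi(g)=\ell(1,(1-g,0,\dots,0))\). On \([0,\Gamma]\), convexity gives \(\chi(g)\le\chi(0)+(\chi(\Gamma)-\chi(0))_+\,g/\Gamma\). Together with (8), this proves the upper bound in
\[
\mathcal R_p(\theta_j;\varepsilon,\ell)=\chi(0)+(\chi(\Gamma)-\chi(0))_+\,q,\qquad q=\min\{1,(\varepsilon/R)^p\}.
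\]
The bound is attained by moving mass \(q\) to \(Re_1\) if \(\chi(\Gamma)>\chi(0)\), and by moving nothing otherwise. The value does not depend on \(j\).

Since \(g_1(\varepsilon_0)=1\), the robust error of \(\theta_1\) at radius \(\varepsilon_0\) is one. The function \(g_2\) vanishes up to \(R(1-1/\bar p)\ge R/2\). The robust error of \(\theta_2\) is therefore at most \((2\varepsilon_0/R)^p\le\zeta\).

Replacing \(g_2\) by \(g_2+1/2\) preserves this error bound. If \(\chi\) is strictly increasing, as it is for CE, the risk of \(\theta_2\) becomes \((1-q)\chi(1/2)+q\chi(\Gamma+1/2)\). This strictly exceeds the risk of \(\theta_1\). ∎

**Remark (Bisection).** If \(n\ge2\), evaluate \(T_{\varepsilon_0}\) at the second coordinate in the definition of \(g_1\). The bounds (8) still hold, and the robust error is still one. For every convex loss and multiplier, either \(0\) or \(Re_1\) solves the penalized search exactly. All error points on the segment between them are at distance at least \(R/2\) from the origin. WDA with these solutions and arbitrarily many bisection steps thus reports an error of at most \(\zeta\).

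### A.6 Proof of Theorem 5

**Part 1: \((C)\Rightarrow(W)\).** Always \(\widetilde t_i\ge t_i\), so assume \(t_i<\infty\). Let \(\delta>0\) be smaller than every positive difference between values of \(c_i\). Choose \(\beta>2t_i\) and \(\eta\in(0,1/2]\) with \(\beta\eta<\delta\).

By \((C)\) and symmetry, some \(\widetilde\ell=a\ell(y_i,\cdot)+b\) is at most \(\mathbf 1(y_i,\cdot)+\eta\) on the range of the hypothesis and at least \(1\) at an error score of cost \(t_i\). For the objective \(\beta\widetilde\ell-c_i\):

- that error score has value at least \(\beta-t_i\);
- each correct score has value at most \(\beta/2<\beta-t_i\);
- each more expensive error score has value at most \(\beta+\beta\eta-t_i-\delta<\beta-t_i\).

Every maximizer is therefore an error score of cost \(t_i\), and \(\widetilde t_i=t_i\).

**Part 2: \((C)\Rightarrow(E)\).** Fix \(p'\in I\). Let \(d_i,d_i'<\infty\) be the distances from \(x_i\) to the error sets of \(\theta,\theta'\).

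Apply \((C)\) with the tied score \(s^*=0\) and a set \(S\) that represents every margin of both hypotheses. Monotonicity gives a rescaled loss \(\widetilde\phi\) that lies in \([1,1+\eta]\) on all the nonnegative margins and is at most \(\eta\) on the negative ones. For sufficiently small \(\eta\), the argument of Part 1 applies to all data points of both hypotheses, throughout a fixed interval of large \(\beta\). On that interval,
\[
D_\theta(\beta\widetilde\phi)=\beta\gamma_\theta-\sum_i\mu_id_i^{\,p'}
\]
for a constant \(\gamma_\theta\), and likewise for \(\theta'\). By (3), these two affine functions of \(\beta\) agree. Hence
\[
\sum_i\mu_id_i^{\,p'}=\sum_i\mu_i(d_i')^{p'}\qquad(p'\in I).
\]
By Rolle's theorem, a nonzero real exponential sum with at most \(2N\) terms has at most \(2N-1\) real zeros. The weighted laws of \(d_i\) and \(d_i'\) therefore agree on \((0,\infty)\), and hence also at zero. Formula (1) gives \((E)\).

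**Part 3: \((W)\Rightarrow(C)\) and \((E)\Rightarrow(C)\).** Suppose that \((C)\) fails for \(S,s^*,\eta\). We may enlarge \(S\) to contain a correct score. Choose \(d>1\) such that \(d^{p'}\le1+\eta\) for all exponents \(p'\) under consideration, which is possible because they are bounded.

Use Lemma 7 to construct two hypotheses on one data point with label \(1\). Under both, the correct scores are at distance zero and the error scores other than \(s^*\) are at distance \(d\). The score \(s^*\) is at distance \(1\) under \(\theta\), and at distance \((1+d)/2\) under \(\theta'\). Both ranges contain an error score for every label.

Let \(c\) be the cost vector of either hypothesis at any of these exponents. If \(s^*\) maximized \(a\ell(1,\cdot)-c\), then
\[
1+\frac{a\big(\ell(1,s)-\ell(1,s^*)\big)}{c(s^*)}\le\frac{c(s)}{c(s^*)}\le\mathbf 1(1,s)+\eta\qquad(s\in S),
\]
contrary to the failure of \((C)\). Thus \(s^*\) is never a maximizer.

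For \(\theta\), this gives \(\widetilde t_1>t_1=1\), so \((W)\) fails at radius \(1\). The two cost vectors differ only at \(s^*\), so (3) also gives \(\theta\sim_{\mathcal L,p'}\theta'\) at every exponent under consideration. Their robust errors at radius \(1\) are one and less than one, so \((E)\) fails as well. ∎
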